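# Looking Beyond Nearest Neighbours to Achieve Distribution-Free Guarantees for Local Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbour Gaussian process regression (GPnn) predicts from $m$ of the $n$ training responses. As $n\to\infty$ its mean squared error (MSE) approaches about $1+1/m$ times the noise variance, even under misspecification, but known rates decay like $n^{-O(1/d)}$ in dimension $d$. We prove a finite-sample form of this law for a different choice of the $m$ points. For every input distribution on $\mathbb R^d$, and responses with bounded conditional second moment, a linear predictor reading $m$ responses has MSE at most $1+1/m$ times that of the best polynomial of degree $k$, plus $O(b^k/m)$. Here $b$ is at most $1+d/\log(n/m)$, up to a logarithmic factor. This predictor needs no kernel, but it is expensive to compute. When the kernel is known, ordinary GP prediction from greedily chosen points obeys a bound of the same form.

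For a fixed isotropic GP and the worst input distribution on the unit ball, we prove a lower bound with matching exponent for all predictors that read $m$ responses. This gives the exact limiting risk when $d/\log n\to\infty$ and $m$ grows as a non-integer power of $d/\log n$. Nearest neighbours fall far short. For uniform inputs on the sphere and $n=e^{\alpha d}$, polynomially many neighbours leave an excess risk bounded away from zero, whereas a number of well-chosen points independent of $d$ makes it arbitrarily small.

## 1 Introduction

We begin with the prediction formulae and the question they raise. Given training inputs $x_1,\dots,x_n$ with responses $y_1,\dots,y_n$, GP regression [18] uses a covariance $\sigma_f^2c(\cdot,\cdot)$ with $c(x,x)=1$ and a noise variance $\sigma_\xi^2$. Conditioning on the points in an index set $S$ gives the predictive mean and variance at a test input $x^*$:

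$$
\mu_S^*=\mathbf k_S^TK_S^{-1}\mathbf y_S,\qquad v(S)=\sigma_f^2+\sigma_\xi^2-\mathbf k_S^TK_S^{-1}\mathbf k_S. \tag{1}
$$

Here $[K_S]_{ij}=\sigma_f^2c(x_i,x_j)+\sigma_\xi^2\delta_{ij}$ and $[\mathbf k_S]_i=\sigma_f^2c(x_i,x^*)$. Using every point costs $O(n^3)$, so local methods take $|S|=m\ll n$.

Allison, Stephenson, F and Pyzer-Knapp [1] take $S$ to be the $m$ nearest neighbours of $x^*$. They show that as $n\to\infty$ the MSE of this method, GPnn, tends to

$$
\sigma_\xi^2(1+m^{-1})+O(m^{-2}), \tag{2}
$$

even when the kernel and its hyperparameters are wrong. Their argument needs the neighbours to collapse onto the test point, which in moderate dimension requires an astronomical $n$. They single out high dimension as an open issue, and conjecture that a length-scale of order $\sqrt d$ partly protects the method [1, Section 7.1].

The underlying question is how well one can predict from $m$ responses when no training point is close to $x^*$, and whether robustness survives in that situation.

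## 2 Background and Paper Outline

Later work quantifies (2). For fixed $m$, the remainder in [22] has order $(m/n)^{p/d}$ with $p\le2$. For growing $m$, [2] proves consistency and Stone's rates for Hölder exponents up to one. Both analyses are driven by the distance to the neighbours, and the resulting factor $n^{-O(1/d)}$ does not tend to zero when $\log n=O(d)$.

Our first observation is that closeness is not needed for a law like (2). A small ball is useful because its indicator is a window on which the regression function is nearly constant. There is an algebraic substitute: a space $U$ of windows whose dimension grows only a little when it is multiplied by the model space $V$. Polynomials of high degree have this property on every finite set, whatever its geometry.

Our second observation is that such a pair of spaces yields a smoother with three properties at once. It reproduces $V$ exactly, its rows can be subsampled accurately, and its spectrum lies in $[0,1]$. The last property prevents any amplification of model error.

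**Key contributions:**

- A finite-sample version of (2) with leading constant $1+1/m$, valid for every input distribution under a second-moment bound (Section 5).
- A corresponding guarantee for greedy local GP regression with the correct kernel (Section 6).
- For isotropic GPs on the unit ball, matching exponents showing that the worst-case cost of local prediction is governed by $d/\log n$ (Section 7.1).
- For uniform inputs on the sphere, a proof that nearest neighbours can be worse than a random subset (Section 7.2).

Complete proofs are in the appendices.

## 3 Performance Measures and Local Predictors

Write $(x_0,y_0)=(x^*,y^*)$ and $N=n+1$. For a predictive mean $\mu^*$ and variance $v$ we use the three measures of [1], averaged over all randomness:

$$
\mathrm{MSE}=\mathbb E(y^*-\mu^*)^2,\qquad \mathrm{CAL}=\mathbb E\frac{(y^*-\mu^*)^2}{v},\qquad \mathrm{NLL}=\tfrac12\{\mathbb E\log(2\pi v)+\mathrm{CAL}\}.
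$$

A predictor is **$m$-local** if it sees all the inputs, including $x^*$, but reads at most $m$ training responses. It may be randomised and nonlinear, and it may choose each index in the light of earlier responses. GPnn with given hyperparameters is $m$-local. Methods that store a summary of all the responses are not. Throughout, $1\le m\le n$.

Our benchmark is the error of the best fit from a linear space $V$ of functions:

$$
L(V)=\frac1N\,\mathbb E\min_{g\in V}\sum_{i=0}^n(y_i-g(x_i))^2 .
$$

## 4 Prediction Method and Sources of Misspecification

### 4.1 Prediction with a Product of Two Smoothers

Let $V$ (the model) and $U$ (the windows) be finite-dimensional spaces of measurable functions, both containing the constants. Let $VU$ be the span of all products $gu$ with $g\in V$ and $u\in U$. Put

$$
D=\dim VU,\qquad \rho=\sup_S\frac{\dim(VU|_S)}{\dim(U|_S)},
$$

where $S$ ranges over nonempty finite sets of inputs. Evaluation at $N$ given inputs turns these spaces into subspaces of $\mathbb R^N$.

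**Lemma 1 (Two projections).** *For any $N$ inputs there are a partition of the indices and $N\times N$ orthogonal projections $P,Q$, block diagonal for that partition, such that:*

1. *$Q_{ii}$ is positive and constant on each block;*
2. *$P\operatorname{diag}(g)Q=\operatorname{diag}(g)Q$ for all $g\in V$;*
3. *$\operatorname{tr}P\le D$ and $\sum_iP_{ii}/Q_{ii}\le\rho N$.*

The construction is in Appendix A.1. When there is one block, $Q$ and $P$ are the symmetric hat matrices of weighted least squares on $U$ and $VU$. Both use the same weights, chosen so that all points have equal leverage under $Q$.

> **Algorithm 1: Product-smoother prediction**
>
> **Input:** the training inputs, $x^*$, the spaces $V,U$, and $m$.
>
> 1. Put the $N$ inputs in uniformly random order. Let $i$ be the position of $x^*$.
> 2. Construct $P,Q$ from the ordered inputs, as in Lemma 1.
> 3. Draw $j_1,\dots,j_m$ independently, choosing $j$ with probability $Q_{ij}^2/Q_{ii}$.
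>
> **Output:** $\displaystyle \mu^*=\frac{1-P_{ii}}m\sum_{a:\,j_a\ne i}\frac{P_{ij_a}}{Q_{ij_a}}\,y_{j_a}$.

The probabilities sum to one because $Q$ is an orthogonal projection. The output is linear in at most $m$ training responses.

### 4.2 Sources of Misspecification

We use three nested models for $y_i=f(x_i)+\xi_i$.

**(A1)** The pairs $(x_i,\xi_i)$, $0\le i\le n$, are i.i.d., with $x_i\sim P_x$, $\mathbb E[\xi_i\mid x_i]=0$ and $\mathbb E\xi_i^2=\sigma_\xi^2$. The measurable function $f$ is fixed, or random and independent of these pairs. Finally, $\mathbb E[y_i^2\mid x_0,\dots,x_n]\le s^2$.

**(A2)** In addition, $f$ is centred with covariance $\sigma_f^2c$, the noise is independent of the inputs, and $\sigma_f,\sigma_\xi>0$. We then take $s^2=\sigma_f^2+\sigma_\xi^2$.

**(A3)** In addition, $f$ and the noise are Gaussian, $P_x$ is supported in the unit ball of $\mathbb R^d$, and

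$$
c(x,x')=\int_0^\infty e^{-t\|x-x'\|^2}\lambda(dt)
$$

for a probability measure $\lambda\ne\delta_0$. The quantities $\lambda,\sigma_f,\sigma_\xi$ do not depend on $d,n,m$.

Model (A1) covers every form of misspecification considered in [1]. It also allows non-stationary or discontinuous $f$ and heteroscedastic noise. By Schoenberg's theorem [20], (A3) covers all nonconstant continuous isotropic kernels that are valid in every dimension, including the RBF, Matérn and exponential kernels. A fixed kernel on the unit ball corresponds to a length-scale of order $\sqrt d$ on inputs with coordinates of order one, as in the conjecture of [1].

## 5 Finite-Sample Limits and Robustness

### 5.1 Theory

**Assumptions:** Only (A1) is needed. In particular, $P_x$ is arbitrary and unknown.

**Result:**

**Theorem 1 (Distribution-free locality).** *Under (A1), for any spaces $V,U$ as in Section 4.1, Algorithm 1 satisfies*

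$$
\mathrm{MSE}\le\Big(1+\frac1m\Big)L(V)+s^2\Big(\frac{\rho-1}m+\frac{3D}{n+1}\Big). \tag{3}
$$

*Moreover, $L(V)\le\sigma_\xi^2+\mathbb E\inf_{g\in V}\int(f-g)^2\,dP_x$.*

*Proof sketch.* The matrix $W_{ij}=P_{ij}Q_{ij}/Q_{ii}$ fixes $V$, and the Schur product theorem gives $0\preceq W\preceq I$. Its residuals are therefore no larger in norm than those of least squares on $V$. Algorithm 1 estimates one entry of $W\mathbf y$ by importance sampling, with variance controlled by $\rho$. The factor $1-P_{ii}$ compensates for the unavailable test response. See Appendix A.2 for the full proof.

**Interpretation:** Inequality (3) has the shape of (2), with $L(V)$ in place of the noise variance. The dimension $D$ is divided by the size of the whole dataset. The $m$ responses that are read pay only for the ratio $\rho$. Taking $U$ to be the constants gives $\rho=\dim V$, the usual price of a random subset. A larger dataset allows a larger $U$, which can make $\rho$ much smaller.

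### 5.2 Dependence on Dimension

Let $\Pi_k$ denote the polynomials of degree at most $k$ on $\mathbb R^d$. For $V=\Pi_k$ and $U=\Pi_q$, Lemma 3 in Appendix A.3 gives

$$
D=\binom{d+q+k}d,\qquad \rho\le\binom{d+q+k}d\Big/\binom{d+q}d\le\Big(1+\frac d{q+1}\Big)^k. \tag{4}
$$

A convenient choice is

$$
q=\max\Big\{j\ge0:\binom{d+j}d\le\frac nm\Big\},\qquad b=1+\frac d{q+1}. \tag{5}
$$

**Corollary 1 (Polynomial benchmark).** *Assume (A1) with inputs in $\mathbb R^d$. For every $k\ge0$, Algorithm 1 with $V=\Pi_k$ and $U=\Pi_q$, where $q$ is given by (5), satisfies*

$$
\mathrm{MSE}\le\Big(1+\frac1m\Big)L(\Pi_k)+\frac{4s^2b^k}m .
$$

*Always $b\le d+1$. If $n>m$ and $z=d/\log(n/m)$, then $b\le2+2z\log(1+2z)$.*

**Remark 1.** Fix $d$, $m$ and a compactly supported $P_x$. As $n\to\infty$, let $k$ and $q/k$ tend to infinity slowly enough that $D/n\to0$. Since polynomials are dense in $L^2(P_x)$, (3) and (4) give $\limsup\mathrm{MSE}\le\sigma_\xi^2(1+1/m)$. This recovers the level in (2).

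**Remark 2.** The gain is visible at practical sizes. Take $d=8$, $n=1.6\times10^6$ and $m=400$, as in the largest real dataset of [1], and let $k=3$. With $q=5$ we have $\rho\le10$, although $\dim\Pi_3=165$. The additive term in (3) is then below $0.05s^2$ for every input distribution. With $q=0$ it is about $0.41s^2$.

## 6 A Greedy Local GP Regression Algorithm

When the kernel is known there is no need to construct $P$ and $Q$. The following variance-reduction rule is essentially that of Gramacy and Apley [13]; see also [14].

> **Algorithm 2: Greedy local GP prediction**
>
> 1. Start from $S=\emptyset$.
> 2. Repeat $m$ times: add the index $j\notin S$ that minimises $v(S\cup\{j\})$.
>
> **Output:** $\mu_S^*$ and $v(S)$ from (1).

With partial Cholesky updates, one prediction takes $O(nm)$ kernel evaluations and $O(nm^2)$ arithmetic operations. The search runs over all the training inputs.

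**Theorem 2 (Greedy selection).** *Assume (A2), and run Algorithm 2 with the true covariance and noise variance. Then, simultaneously for all pairs $V,U$ as in Section 4.1,*

$$
\mathrm{MSE}\le L(V)+s^2\Big(\frac{4\rho}m+\frac{2D}{n+1}\Big).
$$

*Furthermore $\mathrm{CAL}=1$ and $\mathrm{NLL}\le\frac12\log(2\pi e\,\mathrm{MSE})$.*

The proof is in Appendix B. The algorithm adapts to the best pair of spaces without being told either. For example, if the inputs lie in an affine subspace, its dimension replaces $d$ in (4).

## 7 Performance in High Dimension

In this section we assume (A3), $d\ge2$ and $n\ge3$. Define

$$
a_j=\sigma_f^2\int e^{-2t}\frac{(2t)^j}{j!}\lambda(dt),\qquad T_k=\sum_{j>k}a_j,\qquad \omega_J^2=2\sigma_f^2\int(1-e^{-t/J^2})\lambda(dt).
$$

On the unit sphere the covariance equals $\sum_ja_j(x\cdot x')^j$, so $T_k$ is the prior variance carried by terms of degree above $k$. Every $a_j$ is positive, $T_k\downarrow0$ and $\omega_J\downarrow0$. Put

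$$
\Delta=d/\log n .
$$

### 7.1 Performance of the Best Local Predictor

**Theorem 3 (Upper and lower bounds).** *Assume (A3), and let $k\ge0$ and $J\ge1$ be integers.*

*(i) For every $P_x$ on the unit ball, with $b$ as in (5),*

$$
\mathrm{MSE}\le\Big(1+\frac1m\Big)\big\{\sigma_\xi^2+(\sqrt{T_k}+\omega_J)^2\big\}+\frac{6Js^2b^k}m .
$$

*This holds for Algorithm 2 with the true parameters. It also holds for Algorithm 1 with spaces that depend only on $d,n,m,k,J$.*

*(ii) If $P_x$ is uniform on the unit sphere, every $m$-local predictor satisfies*

$$
\mathrm{MSE}\ge\sigma_\xi^2+\frac{(1-2/n)\,T_k}{1+\sigma_\xi^{-2}T_k\,m\min(1,4/\Delta)^{k+1}} .
$$

Let $\mathcal R(d,n,m)$ be the supremum, over $P_x$ on the unit ball, of the infimum of the MSE over $m$-local predictors. These predictors may know both the kernel and $P_x$.

**Theorem 4 (Limits of local prediction).** *Assume (A3). In (i) and (ii), limits are along any sequence of triples $(d,n,m)$.*

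*(i) If $\Delta\to\infty$ and $\log m/\log\Delta\to\gamma\in(k,k+1)$ for an integer $k\ge0$, then $\mathcal R\to\sigma_\xi^2+T_k$.*

*(ii) $\mathcal R\to\sigma_\xi^2$ if and only if $\log m/\log(2+\Delta)\to\infty$.*

*(iii) For all $\alpha,\varepsilon>0$ there is an $m$, independent of $d$, such that $\mathcal R\le\sigma_\xi^2+\varepsilon$ whenever $n\ge me^{\alpha d}$.*

Both theorems are proved in Appendix C.

**Interpretation:** Each further polynomial degree multiplies the required number of responses by about $d/\log n$. The upper bounds are attained by Algorithm 1, which never sees the kernel. At this level of precision, neither knowledge of the kernel nor adaptive reading improves the worst case. The robustness found in [1] therefore persists in regimes where no training point is near the test point.

### 7.2 Performance of Nearest Neighbours

**Theorem 5 (Nearest neighbour lower bounds).** *Assume (A3), with $P_x$ uniform on the unit sphere and $d\to\infty$. Consider any predictor that reads only the responses of the $m$ nearest neighbours of $x^*$.*

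*(i) If $n/m\to\infty$, $\log n=o(d)$ and $m=o\big((d\log(n/m))^{k+1}\big)$ for a fixed integer $k\ge0$, then $\liminf\mathrm{MSE}\ge\sigma_\xi^2+T_k$.*

*(ii) If $n\le e^{\alpha d}$ and $m\le d^\beta$ for fixed $\alpha,\beta>0$, then $\liminf\mathrm{MSE}>\sigma_\xi^2$.*

*Proof sketch.* The neighbours lie at almost the same distance from $x^*$. A function of $x\cdot x^*$ that vanishes to high order at that distance is nearly invisible in their responses, yet it is large at $x^*$. See Appendix C.4.

**Interpretation:** Take $n=\lceil\exp(d^\eta)\rceil$ with $0<\eta<1$, and fix $k\ge1$. On the sphere, the number of responses needed to reach the limiting MSE $\sigma_\xi^2+T_k$ is as follows.

| Selection rule | Number of responses | Source |
|---|---|---|
| Best possible | $d^{k(1-\eta)+o(1)}$, necessary and sufficient | Theorem 3 |
| Random subset | $d^{k+o(1)}$ is sufficient | Theorem 3(i) with $n=m$ |
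| Nearest neighbours | order $d^{k(1+\eta)}$ is necessary | Theorem 5(i) |

If $m=\lceil d^\gamma\rceil$ with $k<\gamma<k(1+\eta)$, enlarging the training set from $m$ to $n$ points makes correctly specified GPnn strictly worse in the limit. So a length-scale of order $\sqrt d$ does not by itself protect nearest neighbours from the curse of dimensionality. This says nothing against the empirical results of [1], whose datasets may have further structure.

## 8 Discussion

**Related work:** The closest results are [1, 2, 22], described in Section 2. The usefulness of conditioning on some distant points has been observed in [13, 14, 21]. Theorems 2–5 quantify it in high dimension. Staircase learning curves for global kernel regression on the sphere, with steps at $n=d^k$, are due to Ghorbani et al. [12]. Our steps are in $m$, occur at $(d/\log n)^k$, and are attained for every input distribution on the ball.

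Agnostic active regression fits all of $V$ to relative error $\varepsilon$ using $O(\dim V/\varepsilon)$ responses [7]. Theorem 1 shows that a single prediction can need far fewer than $\dim V$. Counting responses per prediction is the viewpoint of active local learning, studied for Lipschitz functions in [4].

Several ingredients are borrowed. The smoother $W$ is modelled on the de la Vallée Poussin kernel, in its form on abelian groups as a product of two kernels [19, Section 2.6]. In place of translation invariance we use the equal-leverage scaling of Barthe and Forster [6, 9], applied along the principal partition of a matroid [11]; a related decomposition appears in [8]. The leverage shrinkage follows Forster and Warmuth [10]. The sampling step is in the spirit of Maurey's method [17], and the greedy recursion is that of [5]. Counting dimensions of polynomial spaces underlies Alon's rank bound [3] and the moment inequality of Latała and Nayar [15], which contains the ratio $(d+q)/q$ for linear functions of an arbitrary random vector. What is new here is a smoother on arbitrary data that combines such a ratio with spectrum in $[0,1]$, together with its consequences for prediction.

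**Limitations and Future Research:** The resource we count is responses read. Algorithm 1 rebuilds two projections for each test point, and we make no claim that it is fast. Algorithm 2 is linear in $n$ per prediction, but its guarantee assumes the correct covariance. A robust method with sublinear search time remains to be found. When $n$ is polynomial in $d$, we have $\Delta=d^{1-o(1)}$, so selection does not improve the exponent of a random subset. Theorem 4(i) leaves integer $\gamma$ open, because the two bounds in Theorem 3 differ by logarithmic factors. Theorem 5 gives lower bounds only, and only for uniform inputs on the sphere. We report no experiments.

## References

[1] R. Allison, A. Stephenson, S. F and E. Pyzer-Knapp. Leveraging locality and robustness to achieve massively scalable Gaussian process regression. *NeurIPS*, 2023. arXiv:2306.14731.

[2] R. Allison, T. Maciazek and A. Stephenson. The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267, 2026.

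[3] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.

[4] A. Backurs, A. Blum and N. Gupta. Active local learning. *COLT*, 2020.

[5] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 2008.

[6] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.

[7] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

[8] I. Diakonikolas, D. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[10] J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 2002.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.

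[12] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

[13] R. Gramacy and D. Apley. Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Statist.* 24, 2015.

[14] S. Huan, J. Guinness, M. Katzfuss, H. Owhadi and F. Schäfer. Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection. arXiv:2307.11648, 2023.

[15] R. Latała and P. Nayar. Hadamard products and bounds on moments of random vectors. *Adv. Math.* 375, 2020.

[16] F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proc. London Math. Soc.* 26, 1927.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[18] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

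[19] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

[20] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

[21] M. Stein, Z. Chi and L. Welty. Approximating likelihoods for large spatial data sets. *J. R. Stat. Soc. B* 66, 2004.

[22] A. Stephenson, R. Allison and E. Pyzer-Knapp. Further understanding of a local Gaussian process approximation: characterising convergence in the finite regime. arXiv:2404.06200, 2024.

[23] T. Tkocz. An upper bound for spherical caps. *Amer. Math. Monthly* 119, 2012.

## Appendix A: Theoretical Results for the Product Smoother

### A.1 Preliminary results

**Lemma 2 (Equal leverages; cf. [6, 9]).** *Let $H\subset\mathbb R^M$ be a subspace of dimension $\theta M>0$. Suppose $\dim H|_S>\theta|S|$ for every nonempty proper subset $S$ of the coordinates. Then there is a positive diagonal matrix $\Omega$ such that the orthogonal projection onto $\Omega H$ has all diagonal entries equal to $\theta$.*

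*Proof.* Let $u_1^T,\dots,u_M^T$ be the rows of a matrix whose columns form a basis of $H$, and put

$$
F(t)=\log\det\Big(\sum_ie^{t_i}u_iu_i^T\Big)-\theta\sum_it_i .
$$

Adding a constant to every $t_i$ leaves $F$ unchanged.

Given $t$, relabel so that $t_1\ge\dots\ge t_M$. Let $I$ consist of those $i$ for which $u_i$ is not in the span of its predecessors. Then $I$ indexes a basis, and $r_j=|I\cap\{1,\dots,j\}|$ is the rank of the first $j$ rows. The Cauchy–Binet formula and summation by parts give

$$
F(t)\ge\sum_{i\in I}t_i-\theta\sum_it_i-C=\sum_{j<M}(t_j-t_{j+1})(r_j-\theta j)-C\ge\delta(t_1-t_M)-C .
$$

The constants $C$ and $\delta>0$ do not depend on $t$, since there are finitely many subsets. Hence $F$ attains its minimum. At a minimiser,

$$
e^{t_i}u_i^T\Big(\sum_je^{t_j}u_ju_j^T\Big)^{-1}u_i=\theta\quad\text{for all }i .
$$

This is the claim, with $\Omega=\operatorname{diag}(e^{t_i/2})$. ∎

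*Proof of Lemma 1.* For an index set $S$ write $r(S)=\dim U|_S$ and $r^+(S)=\dim VU|_S$. Then $r^+\le\rho r$.

*The partition.* Put $C_0=\emptyset$. Given $C_{\ell-1}$, choose $S_\ell$ among the nonempty subsets of its complement to minimise

$$
\frac{r(C_{\ell-1}\cup S)-r(C_{\ell-1})}{|S|},
$$

taking a minimiser of least cardinality. Call the minimum $\theta_\ell$ and put $C_\ell=C_{\ell-1}\cup S_\ell$. Stop after the step $B$ at which all indices are used.

Since $U$ contains the constants, $\theta_1>0$. The set $S_\ell\cup S_{\ell+1}$ was a candidate at step $\ell$, and its ratio is a weighted average of $\theta_\ell$ and $\theta_{\ell+1}$. Hence $\theta_{\ell+1}\ge\theta_\ell$.

*The projections.* Define

$$
H_\ell=\{u|_{S_\ell}:u\in U,\ u|_{C_{\ell-1}}=0\},\qquad H_\ell^+=\{u|_{S_\ell}:u\in VU,\ u|_{C_{\ell-1}}=0\}.
$$

By rank–nullity, $\dim H_\ell|_S=r(C_{\ell-1}\cup S)-r(C_{\ell-1})$ for $S\subset S_\ell$. The choice of $S_\ell$ shows that $H_\ell$ satisfies the hypothesis of Lemma 2 with $\theta=\theta_\ell$. Let $\Omega_\ell$ be the resulting scaling. On block $S_\ell$, let $Q$ project onto $\Omega_\ell H_\ell$ and let $P$ project onto $\Omega_\ell H_\ell^+$. Property 1 follows.

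For $g\in V$, multiplication by $g$ maps $H_\ell$ into $H_\ell^+$ and commutes with $\Omega_\ell$. This gives property 2.

Block $\ell$ of $P$ has trace $r^+(C_\ell)-r^+(C_{\ell-1})$, so $\operatorname{tr}P=r^+(C_B)\le D$. With the convention $\theta_{B+1}^{-1}=0$, summation by parts gives

$$
\sum_i\frac{P_{ii}}{Q_{ii}}=\sum_{\ell}r^+(C_\ell)(\theta_\ell^{-1}-\theta_{\ell+1}^{-1})\le\rho\sum_\ell r(C_\ell)(\theta_\ell^{-1}-\theta_{\ell+1}^{-1})=\rho\sum_\ell\frac{r(C_\ell)-r(C_{\ell-1})}{\theta_\ell}.
$$

The last sum is $\sum_\ell|S_\ell|=N$, which proves property 3. ∎

The conditions defining the blocks and scalings are semialgebraic in the values of fixed bases of $V$ and $U$ at the inputs. We may therefore fix a measurable rule for choosing them.

### A.2 Proof of Theorem 1

Fix the ordered inputs and a vector $\mathbf y\in\mathbb R^N$. Write $h_i=P_{ii}$ and $\tau_i=Q_{ii}$. Property 2 with $g=1$ gives $PQ=Q$, so $0<\tau_i\le h_i\le1$.

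**Step 1: the smoother.** Put $W_{ij}=P_{ij}Q_{ij}/\tau_i$. On a block where $\tau_i=\tau$,

$$
W=\tau^{-1}P\circ Q,\qquad I-W=\tau^{-1}(I-P)\circ Q,
$$

where $\circ$ is the entrywise product. By the Schur product theorem, $W$ is symmetric and $0\preceq W\preceq I$. For $g\in V$,

$$
(Wg)_i=[P\operatorname{diag}(g)Q]_{ii}/\tau_i=g_i .
$$

Also $W_{ii}=h_i$, and the Cauchy–Schwarz inequality gives

$$
\Big(\sum_j|W_{ij}|\Big)^2\le h_i/\tau_i. \tag{6}
$$

Decompose $\mathbf y=g+\zeta$ with $g\in V$ and $\zeta\perp V$, and put $e=\mathbf y-W\mathbf y=(I-W)\zeta$. Since $W\zeta\perp V$,

$$
\|e\|^2\le\|\zeta\|^2,\qquad\|W\mathbf y\|^2\ge\|g\|^2=\|\mathbf y\|^2-\|\zeta\|^2. \tag{7}
$$

**Step 2: the sampling variance.** Define

$$
M_i=\tau_i^{-1}\sum_jP_{ij}^2y_j^2,\qquad\nu_i=M_i-(W\mathbf y)_i^2 .
$$

By Cauchy–Schwarz, $\nu_i\ge0$. Since $P$ is block diagonal, $\sum_iM_i=\sum_j(h_j/\tau_j)y_j^2$. By (7),

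$$
\sum_i\nu_i\le\|\zeta\|^2+\sum_j(h_j/\tau_j-1)y_j^2. \tag{8}
$$

Fix a position $i$, and abbreviate $h_i,y_i,e_i$ to $h,y,e$. Let $Z=\mathbf 1\{j\ne i\}(P_{ij}/Q_{ij})y_j$, with $j$ drawn as in Algorithm 1. Over this draw,

$$
\mathbb EZ=(W\mathbf y)_i-hy,\qquad\mathbb EZ^2\le M_i-h^2y^2/\tau_i\le M_i-hy^2 .
$$

Using $(W\mathbf y)_i=y-e$, we obtain

$$
\operatorname{Var}Z\le\nu_i+h(1-h)y^2-2hye. \tag{9}
$$

**Step 3: the shrinkage.** Let $\mu_i$ be the output when the test point has position $i$. It is $1-h$ times the mean of $m$ independent copies of $Z$. Thus

$$
y-\mathbb E\mu_i=(1-h)e+h(2-h)y. \tag{10}
$$

Because $(1-h)^2+h(2-h)=1$, Cauchy–Schwarz gives

$$
\{(1-h)|e|+h(2-h)|y|\}^2\le e^2+h(2-h)y^2\le e^2+2hy^2. \tag{11}
$$

Adding the square of (10) to $(1-h)^2\operatorname{Var}Z/m$ and using (9),

$$
\mathbb E(y-\mu_i)^2\le(1-h)^2e^2+2h(1-h)\Big[2-h-\frac{1-h}m\Big]ye+h^2(2-h)^2y^2+\frac{\nu_i}m+hy^2 .
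$$

The square bracket lies in $[0,2-h]$, so the first three terms are at most the left side of (11). Therefore

$$
\mathbb E(y_i-\mu_i)^2\le e_i^2+\nu_i/m+3h_iy_i^2 .
$$

Summing over $i$ and applying (7) and (8),

$$
\sum_i\mathbb E(y_i-\mu_i)^2\le\Big(1+\frac1m\Big)\|\zeta\|^2+\sum_i\Big(\frac{h_i/\tau_i-1}m+3h_i\Big)y_i^2. \tag{12}
$$

**Step 4: averaging.** Under (A1) the pairs $(x_i,y_i)$ are exchangeable. So the shuffled data have the same law as the original data, and the position of the test point is uniform and independent of the shuffled data. The MSE is therefore $1/N$ times the expectation of the left side of (12).

We have $\mathbb E\|\zeta\|^2=NL(V)$. The coefficients of $y_i^2$ in (12) are nonnegative functions of the inputs. By Lemma 1 their sum is at most $N(\rho-1)/m+3D$. The moment bound in (A1) now gives (3).

Finally, in the definition of $L(V)$ we may insert any $g\in V$ that depends only on $f$. This gives the stated bound on $L(V)$. ∎

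### A.3 Proof of (4) and Corollary 1

The next lemma is a weak form of Macaulay's bound [16]. We include its short proof.

**Lemma 3.** *For a finite set $S\subset\mathbb R^d$, let $\mathsf H(j)=\dim\Pi_j|_S$. Then $(j+1)\mathsf H(j+1)\le(j+1+d)\mathsf H(j)$.*

*Proof.* Order the monomials by degree and then lexicographically. Call a monomial standard if its restriction to $S$ is not a linear combination of the restrictions of earlier monomials. Then $\mathsf H(j)$ counts the standard monomials of degree at most $j$. The order is compatible with multiplication, so every divisor of a standard monomial is standard.

Let $A_j$ be the set of nonnegative integer vectors $(\alpha_0,\dots,\alpha_d)$ with sum $j$ for which $(\alpha_1,\dots,\alpha_d)$ is the exponent of a standard monomial. Then $|A_j|=\mathsf H(j)$. Subtracting one from a positive coordinate of an element of $A_{j+1}$ gives an element of $A_j$. Hence

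$$
(j+1)|A_{j+1}|=\sum_{\alpha\in A_{j+1}}\sum_{i=0}^d\alpha_i\le\sum_{\beta\in A_j}\sum_{i=0}^d(\beta_i+1)=(j+1+d)|A_j|.\qquad∎
$$

Since $\Pi_k\Pi_q=\Pi_{q+k}$, multiplying these inequalities over $q\le j<q+k$ proves (4).

With the choice (5), we get $\rho\le b^k$ and $D\le b^kn/m$. Substitution in (3) gives the MSE bound of Corollary 1. The bound $b\le d+1$ is immediate. By the maximality of $q$,

$$
\frac nm<\binom{d+q+1}{q+1}\le(eb)^{q+1}.
$$

As $q+1=d/(b-1)$, this gives $b-1\le z(1+\log b)$. Now use $1+\log b\le\log(1+2z)+b/(1+2z)$ and $z/(1+2z)\le\frac12$. It follows that $b\le2+2z\log(1+2z)$. ∎

## Appendix B: Greedy Selection (Proof of Theorem 2)

Condition on the inputs, and regard the responses as vectors in $L^2$, each of norm $s$. Let $R_t$ be the residual of $y^*$ after projection onto the first $t$ selected responses. Its squared norm $v_t$ is the variance in (1).

We first run the argument of [5]. Take any $w\in\mathbb R^n$ and put $A=\|y^*-\sum_jw_jy_j\|^2$. We claim that

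$$
v_m\le A+4s^2\|w\|_1^2/m. \tag{13}
$$

We may assume $v_m>A$. Then $w\ne0$, and $\delta_t=v_t-A>0$ for all $t\le m$. We have

$$
v_t=\langle R_t,y^*\rangle\le\sqrt{v_tA}+\|w\|_1\max_j|\langle R_t,y_j\rangle| .
$$

Since $\sqrt{v_tA}\le(v_t+A)/2$, the maximum is at least $\delta_t/(2\|w\|_1)$. Adding an index $j$ lowers the variance by at least $\langle R_t,y_j\rangle^2/s^2$. With $G=4s^2\|w\|_1^2$, the greedy step therefore gives $\delta_{t+1}\le\delta_t-\delta_t^2/G$. Hence $1/\delta_{t+1}\ge1/\delta_t+1/G$, which proves (13).

Shuffle the inputs as in Algorithm 1, and apply (13) with $w_j=(1-h_i)W_{ij}$ for $j\ne i$. The residual of these weights is (10). By (7) and (11), the squared residuals summed over the positions $i$ are at most $\|\zeta\|^2+2\sum_ih_iy_i^2$. Averaging as in Step 4 above, and using (6) and Lemma 1,

$$
\mathbb EA\le L(V)+2s^2D/N,\qquad\mathbb E\|w\|_1^2\le\rho .
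$$

The selected set depends only on the inputs, so the conditional MSE given the inputs is $v_m$. This proves the MSE bound and $\mathrm{CAL}=1$. The NLL bound follows from Jensen's inequality. ∎

## Appendix C: High-Dimensional Results

### C.1 Proof of Theorem 3(i)

Write $\hat x=x/\|x\|$, with $\hat0$ a fixed unit vector. Assign $x$ to the shell $j(x)=\max(1,\lceil J\|x\|\rceil)$ and put $\bar x=j(x)\hat x/J$. Then $\|x-\bar x\|\le1/J$.

Let $V$ consist of the functions that are, on each of the $J$ shells, a polynomial of degree at most $k$ in $\hat x$. Define $U$ in the same way, with the degree $q$ from (5). Restrictions of these spaces split as direct sums over the shells. Lemma 3 therefore gives

$$
\rho\le b^k,\qquad D\le Jb^kn/m .
$$

Condition on the inputs. On a shell whose rounded points have radius $r\le1$,

$$
\operatorname{Cov}(f(\bar x),f(\bar x'))=\sum_{j\ge0}a_j(r)(\hat x\cdot\hat x')^j,\qquad a_j(r)=\sigma_f^2\int e^{-2tr^2}\frac{(2tr^2)^j}{j!}\lambda(dt).
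$$

The terms with $j\le k$ form a matrix whose columns lie in the restriction of $V$ to that shell. The remaining terms form a positive semidefinite matrix. Its diagonal entries are $\sum_{j>k}a_j(r)\le T_k$, because Poisson tails increase with the mean.

The projection onto $V$ acts shell by shell. So the vector $(f(\bar x_i))_i$ has expected squared distance at most $NT_k$ from $V$. Also $\mathbb E(f(x_i)-f(\bar x_i))^2\le\omega_J^2$. The triangle inequality and the independence of the noise give

$$
L(V)\le\sigma_\xi^2+(\sqrt{T_k}+\omega_J)^2 .
$$

Now apply Theorems 1 and 2, noting that $\max(1+3J,\,4+2J)\le6J$. ∎

### C.2 Proof of Theorem 3(ii)

Let the inputs lie on the unit sphere and put $t_i=x_i\cdot x^*$. For a polynomial $\phi(t)=\sum_j\phi_jt^j$, write $\|\phi\|_a^2=\sum_j\phi_j^2/a_j$.

**Lemma 4.** *Under (A3), a predictor that reads the responses in a possibly adaptive set $S$ has $\mathrm{MSE}\ge\mathbb E\,v(S)$. For every set $S$ and every nonzero polynomial $\phi$,*

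$$
v(S)-\sigma_\xi^2\ge\frac{\phi(1)^2}{\|\phi\|_a^2+\sigma_\xi^{-2}\sum_{i\in S}\phi(t_i)^2}. \tag{14}
$$

*Proof.* Condition on the inputs and on the predictor's internal randomness. Each index read is then a function of the responses already seen. By induction, the law of the response vector given everything read is the usual Gaussian conditional law for the realised indices. The conditional variance of $y^*$ is thus $v(S)$, which proves the first claim.

Next, $v(S)-\sigma_\xi^2$ is the minimum over $w\in\mathbb R^S$ of

$$
\sum_ja_j\Big\|(x^*)^{\otimes j}-\sum_{i\in S}w_ix_i^{\otimes j}\Big\|^2+\sigma_\xi^2\|w\|^2\ \ge\ \sum_ja_j\Big(1-\sum_{i\in S}w_it_i^j\Big)^2+\sigma_\xi^2\|w\|^2 .
$$

The inequality comes from projecting onto the unit vector $(x^*)^{\otimes j}$. To obtain (14), apply Cauchy–Schwarz to the identity

$$
\phi(1)=\sum_j\phi_j\Big(1-\sum_{i\in S}w_it_i^j\Big)+\sum_{i\in S}w_i\phi(t_i).\qquad∎
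$$

For uniform inputs, $\Pr(t_i>u)\le e^{-du^2/2}$ for $u\ge0$ [23]. By a union bound, with probability at least $1-2/n$,

$$
\max_it_i^2\le\min(1,4/\Delta). \tag{15}
$$

Take $\phi(t)=\sum_{k<j\le M}a_jt^j$ and $T=\sum_{k<j\le M}a_j$. Then $\phi(1)=\|\phi\|_a^2=T$, and $|\phi(t)|\le T|t|^{k+1}$ on $[-1,1]$. On the event (15), every $S$ with $|S|\le m$ satisfies

$$
v(S)-\sigma_\xi^2\ge\frac T{1+\sigma_\xi^{-2}T\,m\min(1,4/\Delta)^{k+1}} .
$$

Off that event, $v(S)\ge\sigma_\xi^2$. Take expectations and let $M\to\infty$. ∎

### C.3 Proof of Theorem 4

If $n\ge m^2$, then $z\le2\Delta$ in Corollary 1. If $n<m^2$, then $b\le1+d\le1+2\Delta\log m$. In both cases, for an absolute constant $C$,

$$
b\le C(1+\Delta)\log(2+\Delta+m). \tag{16}
$$

(i) By (16), $b=O(\Delta\log\Delta)$. Take $J=\lceil\log\Delta\rceil$. Since $\gamma>k$, we have $Jb^k/m\to0$, and Theorem 3(i) gives $\limsup\mathcal R\le\sigma_\xi^2+T_k$. Since $\gamma<k+1$, we have $m\Delta^{-k-1}\to0$. Also $n\ge m\to\infty$, so Theorem 3(ii) gives the matching lower limit.

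(ii) If $\log m/\log(2+\Delta)\to\infty$, then $m\to\infty$ and (16) gives $b=m^{o(1)}$. Apply Theorem 3(i) with fixed $k,J$, and then let both tend to infinity.

Otherwise there is an integer $k\ge0$ with $m\le(2+\Delta)^{k+1}$ along a subsequence. Since $(2+\Delta)\min(1,4/\Delta)\le6$ and $n\ge3$, Theorem 3(ii) bounds $\mathcal R-\sigma_\xi^2$ away from zero along that subsequence.

(iii) Here $z\le1/\alpha$, so $b$ is bounded in terms of $\alpha$ alone. In Theorem 3(i), first choose $k$ and $J$ large, and then choose $m$ large. ∎

### C.4 Proof of Theorem 5

The $t_i$ are i.i.d. with density $p(t)=c_d(1-t^2)^{(d-3)/2}$ on $(-1,1)$, where $c_d\asymp\sqrt d$. The neighbour set $S$ indexes the $m$ largest values. Let $t_\circ$ be the next largest value, with $t_\circ=-1$ if $m=n$. Given $t_\circ$, the values $(t_i)_{i\in S}$ in random order are i.i.d., with density proportional to $p$ on $(t_\circ,1)$.

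**(i)** Put $\Lambda=\log(n/m)$ and $u=\frac12\sqrt{\Lambda/d}$, so that $\Lambda\to\infty$ and $u\to0$. Integrate $p$ over $[u,u+d^{-1/2}]$ and use $1-x\ge e^{-2x}$ for $0\le x\le\frac12$. For large $d$ this gives

$$
\Pr(t_1>u)\ge c_1\exp\{-d(u+d^{-1/2})^2\}\ge c_2e^{-\Lambda/2},
$$

with absolute constants $c_1,c_2>0$. The number of $t_i$ above $u$ is binomial with mean at least $c_2me^{\Lambda/2}$. By Chebyshev's inequality and (15), with probability tending to one,

$$
u\le t_\circ\le2/\sqrt\Delta=o(1).
$$

When $t_\circ>0$, the function $p(t)e^{(d-3)t_\circ t}$ is nonincreasing on $(t_\circ,1)$. So for $i\in S$, the gap $t_i-t_\circ$ is stochastically dominated by an exponential variable of rate $(d-3)t_\circ$. On the event $t_\circ\ge u$,

$$
\mathbb E\Big[\sum_{i\in S}(t_i-t_\circ)^{2k+2}\,\Big|\,t_\circ\Big]\le\frac{m\,(2k+2)!}{((d-3)u)^{2k+2}}=O\Big(\frac m{(d\Lambda)^{k+1}}\Big)\to0 .
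$$

Fix $M>k$ and use $\phi(t)=\sum_{k<j\le M}a_j(t-t_\circ)^j$ in (14). On the same event, $|\phi(t_i)|\le\sigma_f^2(t_i-t_\circ)^{k+1}$ for $i\in S$. Hence $\sum_{i\in S}\phi(t_i)^2\to0$ in probability.

Since $t_\circ\to0$ in probability and $a_0,\dots,a_M>0$, both $\phi(1)$ and $\|\phi\|_a^2$ converge in probability to $\sum_{k<j\le M}a_j$. Lemma 4 and Fatou's lemma give

$$
\liminf\mathrm{MSE}\ge\sigma_\xi^2+\sum_{k<j\le M}a_j .
$$

Let $M\to\infty$.

**(ii)** Define $u_\alpha\in(0,1)$ by $1-u_\alpha^2=e^{-2\alpha-1}$. Then

$$
\Pr\big(\max_it_i>u_\alpha\big)\le e^{\alpha d}c_d(1-u_\alpha^2)^{(d-3)/2}\to0 .
$$

Put $t_+=\max(t_\circ,0)$ and fix an integer $j>\beta$.

If $t_\circ\ge0$, then $p(t)e^{(d-3)(t-t_\circ)^2/2}$ is nonincreasing on $(t_\circ,1)$. Each gap $t_i-t_\circ$ is then stochastically dominated by the absolute value of a $\mathcal N(0,1/(d-3))$ variable. Taking $t_\circ=0$ and using symmetry shows that the same bound holds for $|t|$ under $p$. If $t_\circ<0$, the conditional density is at most $2p$. In both cases,

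$$
\mathbb E\Big[\sum_{i\in S}(t_i-t_+)^{2j}\,\Big|\,t_\circ\Big]\le\frac{2m\,(2j-1)!!}{(d-3)^j}\to0 .
$$

Use $\phi(t)=(t-t_+)^j$ in (14). We have $\|\phi\|_a^2\le4^j/\min_{i\le j}a_i$, and $\phi(1)\ge(1-u_\alpha)^j$ with probability tending to one. Therefore

$$
\liminf\mathrm{MSE}\ge\sigma_\xi^2+4^{-j}(1-u_\alpha)^{2j}\min_{i\le j}a_i>\sigma_\xi^2.\qquad∎
$$
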